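# Preconditioned Nyström Attention: Sharp Error Laws and a Second-Order Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Nyström approximation reduces the quadratic cost of softmax attention in pretrained transformers. The low-rank branch of LoSpAttn stabilizes it by lifting queries and keys into one landmark set and normalizing its factors separately. The known guarantee is linear in the landmark error, but assumes an exact inverse and a bound on a data-dependent matrix. We determine what can be guaranteed without these assumptions, for $m$ pooling windows of radius $h$ and tokens of norm at most $R$ in any dimension $d\ge2$. With an exact inverse, the worst-case error lies between $c^m m!\,h$ and $C^m m!\,h$. Stopping the pseudoinverse iteration early restores convergence, at the sharp rate

$$h^{(2\gamma+o(1))/\log\log(1/h)},\qquad \gamma=\operatorname{arsinh}\frac{\pi}{2R^2},$$

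which is slower than every power of $h$. No other middle factor improves this rate. The obstruction comes from complex zeros of the softmax denominator. A diagonal reweighting removes it and gives spectral error $O(h^2)$, with a constant independent of the dimension, the number of tokens and the number of landmarks.

## 1. Introduction

Self-attention lets all tokens of an image interact, at a cost quadratic in their number. Landmark methods route these interactions through a few pooled tokens and require no retraining. One would expect them to become exact as the landmarks approach the tokens they summarize.

Let $Q,K\in\mathbb R^{N\times d}$ be the queries and keys of one head, with rows $q_i,k_j$. We absorb a factor $d^{-1/4}$ into both, so that the attention matrix is

$$S=\operatorname{diag}(G\mathbf 1)^{-1}G,\qquad G=\exp(QK^\top),\tag{1}$$

where the exponential is entrywise. Throughout, $d\ge2$ and all tokens lie in the ball $\Omega$ of radius $R>0$ centred at the origin.

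Nyströmformer [2] normalizes three landmark factors by separate softmaxes. Skyformer [3] lifts queries and keys into a positive-semidefinite kernel. Quantitative guarantees are available when the kernel is approximated before normalization [3–5], including the super-polynomial rates of WildCat [4], and for truncated pseudoinverses of positive-semidefinite matrices [6]. Palaniappan et al. [1] combine lifting with separate normalization in LoSpAttn. For an exact inverse, they prove

$$\|S-\hat S\|_\infty\le R(1+M_0)h_m\quad\text{whenever}\quad\|\tilde B^{-1}\tilde C\|_\infty\le M_0.\tag{2}$$

Here $h_m$ is the largest distance from a token to its nearest landmark, and $\tilde B,\tilde C$ are defined below. Experiments suggest that $M_0$ matters: error can increase with more inversion steps [1] or more landmarks [7]. Related effects are known for Gaussian kernels, namely the univariate Runge phenomenon [8, 9] and factorial ill-conditioning [10]. These results do not bound $M_0$ or cover the finite iteration used in [1].

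We therefore ask: **does preconditioned Nyström attention converge as the pooling windows shrink, and how fast?** Our contributions are as follows:

- With an exact inverse, the worst-case error grows factorially in the number of landmarks, however small $R$ is.
- With finitely many inversion steps, we prove two-sided error bounds, locate the onset of divergence, and find the optimal rate with its exact exponent. The lower bound holds for every middle factor.
- We give a one-line correction with an unconditional second-order guarantee.

## 2. Proposed Analysis and Method

Section 2.1 treats exact inversion, Section 2.2 treats early stopping, and Section 2.3 gives the correction. Proofs are in the appendix. Unless stated otherwise, $c,C,m_0,t_0$ are positive constants depending only on $d$ and $R$, and $c,C$ may change between occurrences. The norms $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the spectral, Frobenius and maximum-row-sum norms. **All our lower bounds hold in all three.**

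### 2.1. Exact Inversion

Partition the $N$ positions into $m$ windows of equal size. Let $Q_m,K_m$ contain the window means, and let $M=[Q_m;K_m]$ have rows $z_1,\dots,z_n$, where $n=2m$. The *pooling radius* is the largest distance from a query or key to its window mean. It is at least $h_m$. The approximation of [1] is

$$\begin{gathered}A=\exp(QM^\top),\quad \tilde B=\operatorname{softmax}(MM^\top),\quad \tilde C=\operatorname{softmax}(MK^\top),\\ \hat S_t=\operatorname{diag}(AW_t\tilde C\mathbf 1)^{-1}AW_t\tilde C,\end{gathered}\tag{3}$$

where $W_t$ is the output of $t$ steps of the iteration of Razavi et al. [11]. We use the recurrence and initialization stated in [2]:

$$\begin{gathered}W_0=\tilde B^\top/(\|\tilde B\|_1\|\tilde B\|_\infty),\\ W_{t+1}=\tfrac14W_t\big(13I-\tilde BW_t(15I-\tilde BW_t(7I-\tilde BW_t))\big).\end{gathered}\tag{4}$$

We set $W_\infty=\tilde B^\dagger$. Define the partition functions

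$$Z_K(q)=\frac1N\sum_j e^{q^\top k_j},\qquad Z_M(q)=\frac1n\sum_\ell e^{q^\top z_\ell}.$$

Classical Nyström approximation interpolates the entire functions $e^{q^\top k_j}$ at the landmarks. The method (3) instead interpolates $e^{q^\top k_j}Z_M(q)/Z_K(q)$, which can have poles at distance $\pi/(2R)$ from real space.

**Theorem 1 (Factorial Error).** *Every input satisfies*

$$\max_{i,j}N\,|S_{ij}-(\hat S_\infty)_{ij}|\le C^m m!\,h_m.$$

*Conversely, let $m\ge m_0$, $0<h\le R/4$ and $2m\mid N$. There is an input with pooling radius at most $h$ and invertible $\tilde B$ for which*

$$\|S-\hat S_\infty\|_2\ge c^m m!\,h.$$

Thus the best unconditional replacement for $1+M_0$ in (2) is $m!$, up to an exponential factor. The bad inputs lie near a line segment, with landmarks bent very slightly off it.

### 2.2. Early Stopping

Let $E(h,t)$ be the supremum of $\|S-\hat S_t\|_F$ over all $N$, all $m$, and all inputs of pooling radius at most $h$. Since $1\le\|S\|_F\le e^{R^2}$, this is equivalent to the relative error used for head selection in [1]. Put

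$$\lambda=\Big(\frac4{13}\Big)^{t/2},\qquad \nu=\frac{\log(1/\lambda)}{\log\log(1/\lambda)},\qquad \gamma=\operatorname{arsinh}\frac{\pi}{2R^2},$$

with $\lambda=0$ for $t=\infty$. The iteration resolves singular values of $\tilde B$ down to order $\lambda$.

**Theorem 2 (Finite Iteration).** *As $t\to\infty$, uniformly in $0\le h\le R/4$,*

$$e^{-(\gamma+o(1))\nu}+\frac{h}{\sqrt\lambda}\,e^{-C\nu}\ \le\ E(h,t)\ \le\ \Big(1+\frac h{\sqrt\lambda}\Big)e^{-(\gamma-o(1))\nu}.$$

The first term decreases very slowly with $t$, while the second increases exponentially. They cross near $\lambda=h^2$, that is, near

$$t_*=\frac{4\log(1/h)}{\log(13/4)}.$$

One might hope to do better by choosing $t$ separately for each input, or by using another inverse. The next theorem rules this out. Write $\tilde A=\operatorname{softmax}(QM^\top)$.

**Theorem 3 (Barrier for Every Middle Factor).** *For every small $h>0$, there is an input with pooling radius at most $h$ and only two distinct keys such that*

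$$\|S-\hat S\|_2\ge h^{(2\gamma+o(1))/\log\log(1/h)}.$$

*This holds simultaneously for all $\hat S=\hat S_t$ with $t_0\le t\le\infty$, and for all $\hat S=\tilde AX$ with $X\in\mathbb R^{n\times N}$.*

The matrix $X$ may depend on $S$ itself. Combining Theorems 2 and 3 answers our question.

**Corollary 1 (Optimal Stopping).** *As $h\to0$,*

$$\inf_{t_0\le t\le\infty}E(h,t)=h^{(2\gamma+o(1))/\log\log(1/h)},$$

*and $t=\lceil t_*\rceil$ attains this rate. The worst-case error tends to zero if $t\to\infty$ with $t\le t_*$. It tends to infinity if $t\ge(1+\epsilon)t_*$ for a fixed $\epsilon>0$.*

### 2.3. Key-Mass Reweighting

The poles survive because $Z_M$ includes the query landmarks and need not vanish where $Z_K$ does. We replace it by its key part. Let $\mathbf 1_{\rm key}\in\{0,1\}^n$ indicate the key landmarks.

> **Algorithm 1: Key-Mass Nyström Attention**
>
> **Require:** $Q,K$, values $V$, windows, iterations $t$.
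> 1. Form $A,\tilde B,\tilde C$ by (3) and $W_t$ by (4).
> 2. Set $\tilde C_{\rm key}=\operatorname{diag}(\tilde B\mathbf 1_{\rm key})\,\tilde C$.
> 3. Compute $Y=A\big(W_t(\tilde C_{\rm key}[V,\mathbf 1])\big)$.
> 4. **Return** the value columns of $Y$, each divided entrywise by the last column.

Only Step 2 is new. The algorithm returns $\hat S^{\rm key}_tV$, where $\hat S^{\rm key}_t$ is (3) with $\tilde C_{\rm key}$ in place of $\tilde C$.

**Theorem 4 (Second-Order Error).** *For $t_0\le t<\infty$, every input of pooling radius at most $h$ satisfies*

$$\|S-\hat S_t^{\rm key}\|_2\le C\big(\lambda+h^2+h^3/\sqrt\lambda\big),$$

*where $C$ and $t_0$ depend only on $R$. For small $h$ and $t=\lceil t_*\rceil$, the error is therefore $O(h^2)$.*

**Computational complexity.** Step 2 can be applied to $\tilde C[V,\mathbf 1]$ in $O(m^2+md_v)$ operations, where $d_v$ is the value dimension. The inverted matrix is unchanged, and all entries of $\tilde C_{\rm key}$ lie in $[0,1]$.

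## 3. Comparison Results

Table 1 compares worst-case guarantees at fixed $R$ and small $h$.

*Table 1. Spectral error, with no assumption on $M_0$.*

| Method | Inversion | Error |
|---|---|---|
| Classical lifted Nyström | exact | $O(h^2)$ |
| Nyströmformer | $\lceil t_*/2\rceil$ steps | $O(h)$ |
| Preconditioned [1] | exact | $h\,m!\,e^{\pm O(m)}$, sharp |
| Preconditioned [1] | $\lceil t_*\rceil$ steps | $h^{(2\gamma+o(1))/\log\log(1/h)}$, sharp |
| Algorithm 1 | $\lceil t_*\rceil$ steps | $O(h^2)$ |

**Lifting and Normalization.** The first row is standard, and Appendix F proves the first two. Lifting alone and separate normalization alone both permit polynomial convergence. Their combination in (3) does not.

**Dimension.** For $d=1$, Yarotsky's interpolation theorem [9, Theorem 2] bounds the exact-inverse error exponentially in $m$, and gives convergence for any distinct landmarks when $R^2<\pi/4$. Theorem 1 shows that neither conclusion survives in dimension two.

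**Pseudoinverse Iterations.** In [1], the measured attention error falls from $0.618$ at two iterations to $0.520$ at eight, then rises to $0.559$ at twelve. Theorem 2 shows that a fall and rise occurs even in exact arithmetic. Being a worst-case result, it does not predict these values.

## 4. Conclusion

Early stopping is necessary for preconditioned Nyström attention to converge uniformly in the landmark budget. Even with the best stopping time, convergence is slower than any power of the pooling radius. Reweighting by key mass restores second-order accuracy.

Our results assume exact arithmetic and fixed $R$, and their constants grow exponentially in $R^2$. We report no experiments. Whether Algorithm 1 helps on pretrained heads, where $R$ is large and $h$ need not be small, remains to be tested.

# Appendix

The upper bounds use the classical view of early stopping as a spectral filter [12]. The lower bounds use the duality between a set of frequencies and the functionals annihilating its exponentials, familiar from [13]. We choose the functional first and then bend the landmarks to fit it.

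## A. Common Estimates

**Kernel space.** Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa(q,z)=e^{q^\top z}$. Its norm is $\|\sum a_\alpha q^\alpha\|^2=\sum\alpha!|a_\alpha|^2$. Its elements are entire and satisfy $|g(q)|\le\|g\|e^{|q|^2/2}$ on $\mathbb C^d$.

The map $z\mapsto\kappa(\cdot,z)\in\mathcal H$ and its first two derivatives are bounded on $\Omega$ in terms of $R$ alone. Hence $g$ and its first two derivatives are bounded there by $C\|g\|$. We also have

$$\frac{|\partial_x^kg|}{k!}\le\frac{C^k\|g\|}{\sqrt{k!}}\ \text{ on }\Omega,\qquad \|P\|\le C^k\sqrt{k!}\,\sup_\Omega|P|\quad(\deg P<k),\tag{5}$$

where $k\ge1$ and $x$ is the first coordinate. The first bound is Cauchy's estimate at radius $\sqrt k$. The second holds because the coefficients of $P$ are at most $C^k\sup_\Omega|P|$.

**Operators.** Give $\mathbb R^n$ the norm $|a|_n^2=n^{-1}\sum|a_\ell|^2$. For a function $f$, let $|f|_n$ be the norm of its values at the landmarks. Define

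$$Ta=\frac1n\sum_\ell a_\ell\kappa(\cdot,z_\ell),\qquad D=\operatorname{diag}(Z_M(z_\ell)),\qquad \mathcal Rf=TW_tD^{-1}(f(z_\ell))_\ell.$$

Then $T^*$ samples at the landmarks, $T^*T=D\tilde B$, and $e^{-R^2}I\preceq D\preceq e^{R^2}I$. Consequently,

$$\|Ta\|^2\le C|a|_n|\tilde Ba|_n.\tag{6}$$

For $t=\infty$, $\mathcal Rf$ is the minimum-norm interpolant of $f$. This remains true with repeated landmarks, since the linear system is consistent.

**Attention outputs.** For $v\in\mathbb C^N$ with $N^{-1}\sum|v_j|\le1$, put

$$p_v=\frac1{NZ_K}\sum_jv_j\kappa(\cdot,k_j).$$

Then $(Sv)_i=p_v(q_i)$. The function $p_v$ and its first two derivatives are bounded on $\Omega$ in terms of $R$.

Fix $0<\gamma'<\gamma$. If $|\operatorname{Re}q|\le R\cosh\gamma'$ and $|\operatorname{Im}q|\le R\sinh\gamma'$, each term of $Z_K(q)$ has argument of modulus at most $R^2\sinh\gamma'<\pi/2$. Thus **$Z_Mp_v$ is holomorphic on this set, with a bound depending only on $R$ and $\gamma'$.**

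Take $Z=Z_M=T\mathbf 1$ for (3), and $Z=T\mathbf 1_{\rm key}$ for Algorithm 1. In both cases, with $f=Zp_v$,

$$(\hat Sv)_i=\frac{\mathcal Rf}{\mathcal RZ}(q_i),\qquad ((\hat S-S)v)_i=\frac{(\mathcal Rf-f)-p_v(\mathcal RZ-Z)}{\mathcal RZ}(q_i).\tag{7}$$

Let $|F|_Q$ be the root mean square of $F$ over the queries. Since the windows have equal size,

$$|F|_Q\le\sqrt2\,|F|_n+h\operatorname{Lip}_\Omega(F).\tag{8}$$

**Lemma 1.** *For $W=W_t$, the matrices $W\tilde B$, $\tilde BW$, $I-W\tilde B$ and $I-\tilde BW$ have spectral norm at most one. Moreover,*

$$\|\tilde B-\tilde BW\tilde B\|_2\le C\lambda,\qquad \|W\|_2\le1/\lambda.$$

*Proof.* The case $t=\infty$ is immediate. Put $\alpha=(\|\tilde B\|_1\|\tilde B\|_\infty)^{-1}\in[e^{-2R^2},1]$. For a singular value $\sigma>0$ of $\tilde B$, the corresponding singular value of $W_t$ is $(1-\rho_t)/\sigma$, where (4) gives

$$\rho_0=1-\alpha\sigma^2\in[0,1],\qquad \rho_{t+1}=\tfrac34\rho_t^3+\tfrac14\rho_t^4.$$

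By convexity, $1-\rho_{t+1}\le\frac{13}4(1-\rho_t)$. If $\rho_t=1/(1+b)$, then

$$\frac1{\rho_{t+1}}=\frac{(1+b)^4}{1+3b/4}\ge1+\frac{13}4b.$$

Therefore $0\le1-\rho_t\le\min(1,\sigma^2/\lambda^2)$ and $\rho_t\le(1+\alpha\sigma^2/\lambda^2)^{-1}$. These give $(1-\rho_t)/\sigma\le1/\lambda$ and $\sigma\rho_t\le\lambda/(2\sqrt\alpha)$. ∎

**Lemma 2.** *The following hold with constants depending only on $R$.*

*(a) For $t\le\infty$, we have $\|\mathcal RTa-Ta\|\le C\sqrt\lambda\,|a|_n$ and $|\mathcal RTa-Ta|_n\le C\lambda|a|_n$.*

*(b) If $t<\infty$, $g\in\mathcal H$ and $|f-g|_n+\sqrt\lambda\,\|g\|\le\delta$, then $|\mathcal Rf-f|_n\le C\delta$ and $\|\mathcal Rf\|\le C\delta/\sqrt\lambda$.*

*Proof.* We have $Ta-\mathcal RTa=T(I-W\tilde B)a$. Part (a) follows from (6), the identity $T^*T=D\tilde B$, and Lemma 1.

For (b), split the singular values of $T$ at $\sqrt\lambda$. Let $Ta$ be the projection of $g$ onto the singular directions above that level. Then $\|Ta\|\le\|g\|$, $|a|_n\le\|g\|/\sqrt\lambda$, and $|g-Ta|_n\le\sqrt\lambda\|g\|$. Hence $b=f-Ta$ has $|b|_n\le\delta$.

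By (6) and Lemma 1, $\|\mathcal Rb\|\le C\delta/\sqrt\lambda$ and $|\mathcal Rb-b|_n\le C\delta$. Adding the bounds in (a) proves (b). ∎

Choose $0<\eta\le e^{-\pi^2/(2R^2)}/12$, depending only on $R$, so that $\|u-Z\|\le\eta$ implies $c\le u\le C$ on $\Omega$ for real $u$. By Lemma 2(a), we can fix $t_0$ such that

$$\|\mathcal RZ-Z\|\le\eta\qquad(t_0\le t\le\infty).\tag{9}$$

Our lower bounds use inputs in one plane, with coordinates $(x,y)$, and test vectors with $|v_j|=1$. If a fraction $\theta$ of the entries of $(\hat S-S)v$ have modulus at least $\epsilon$, then all three matrix norms are at least $\sqrt\theta\,\epsilon$.

## B. Proof of Theorem 1

**Upper bound.** Take $v=Ne_j$ and $f=Z_Mp_v$. Kergin's polynomial [14] is

$$P(q)=\sum_{k=0}^{n-1}\int_{\Sigma_k}f^{(k)}\Big(\sum_{i=0}^k\tau_iz_{i+1}\Big)[q-z_1,\dots,q-z_k]\,d\tau,$$

where $\Sigma_k$ is the standard simplex, of volume $1/k!$. It has degree less than $n$ and agrees with $f$ at every $z_\ell$.

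Cauchy's estimates bound $f^{(k)}$ by $C^{k+1}k!$ on $\Omega$, so $\sup_\Omega|P|\le C^n$. By minimality and (5),

$$\|\mathcal Rf\|\le\|P\|\le C^n\sqrt{n!}\le C^mm!.$$

Thus $\mathcal Rf-f$ vanishes at the landmarks and has Lipschitz constant at most $C^mm!$. Since $\mathcal RZ_M=Z_M$, identity (7) gives the claim.

**Lower bound.** This is the case $t=\infty$ of the following lemma.

**Lemma 3.** *There is $\tau=\tau(d,R)\in(0,1)$ with the following property. Suppose $m\ge m_0$, $2m\mid N$, $0<h\le R/4$ and $\lambda\le\tau^m/(m!)^2$. Then some input with distinct landmarks and pooling radius at most $h$ has error at least $c^mm!\,h$.*

*Proof. Step 1: abscissae.* Put $\Delta=R/(2m)$ and $\zeta=4\pi\mathrm i/R$. Give the key landmarks abscissae $-\ell\Delta$, for $1\le\ell\le m$. Give the query landmarks abscissae $\ell\Delta/4$, for $0\le\ell<m$. Call these numbers $x_1,\dots,x_n$.

Each key equals its landmark. For a key with abscissa $x$, set $v_j=e^{-\zeta x}$. Whatever the ordinates are, summing two geometric series shows that $f=Z_Mp_v$ satisfies

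$$f(x,0)=Z_M(x,0)\,\frac{e^{\Delta x}-1}{e^{\Delta(x-\zeta)}-1}.$$

In $Z_M(\zeta,0)$ the key terms cancel, and the query terms have phases in $[0,\pi/2)$. Hence $|Z_M(\zeta,0)|\ge1/(2\sqrt2)$. The residue of $f(\cdot,0)$ at $\zeta$ therefore has modulus at least $c$.

Define the divided difference

$$\mu(F)=\sum_\ell\frac{F(x_\ell,0)}{\omega'(x_\ell)},\qquad \omega(\xi)=\prod_\ell(\xi-x_\ell).$$

The nodes are $\Delta/4$-separated, so $|\omega'(x_\ell)|\ge(\Delta/8)^{n-1}(n-1)!\ge c^m$. For large $m$, the circle $|\xi-\zeta|=1/\Delta$ encloses all nodes and no pole of $f(\cdot,0)$ except $\zeta$. On it, $|f(\xi,0)|\le C^m$ and $|\omega(\xi)|\ge(cm)^{2m}$. Applying the residue theorem to $f(\xi,0)/\omega(\xi)$ gives

$$|\mu(f)|\ge\frac c{|\omega(\zeta)|}-\frac{C^m}{m^{2m}}\ge c_1^m.\tag{10}$$

*Step 2: ordinates.* Let $\phi(\xi)=\sum_\ell e^{x_\ell\xi}/\omega'(x_\ell)$. The mean value formula for divided differences gives $\phi(0)=0$ and

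$$|\phi(\xi)|\le C^m/(n-1)!\le C^m/(m!)^2\qquad(|\xi|\le R,\ \xi\text{ real}).$$

Set $z_\ell=(x_\ell,y_\ell)$ with $y_\ell=\tau^mm!\,\phi(x_\ell)$. Then $|y_\ell|\le\tau^mC^m/m!\le R/4$ for large $m$, and one query landmark is the origin. Every $s$ in the range of $T$ satisfies

$$\partial_ys(0,0)=\tau^mm!\,\mu(s),\tag{11}$$

because both sides equal $y_\ell$ when $s=\kappa(\cdot,z_\ell)$.

*Step 3: a large derivative.* Any data $a$ at the landmarks can be interpolated by a Lagrange polynomial in $x$ alone. It is bounded on $\Omega$ by $C^m|a|_n$. By (5), the minimum-norm interpolant has norm at most $C^mm!\,|a|_n$. Its squared norm is $\langle a,(T^*T)^{-1}a\rangle_n$, so $\|\tilde B^{-1}\|_2\le C^m(m!)^2$.

Let $s=\mathcal Rf$. It is the minimum-norm interpolant of $D\tilde BW_tD^{-1}(f(z_\ell))_\ell$. Lemma 1 therefore gives

$$|s|_n\le C,\qquad \|s\|\le C^mm!,\qquad |s-f|_n\le C\lambda\|\tilde B^{-1}\|_2\le C^m\lambda(m!)^2.$$

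Moving from $z_\ell$ to $(x_\ell,0)$ changes $s-f$ by at most $C|y_\ell|(\|s\|+1)\le C^m\tau^m$. Thus $|\mu(s)-\mu(f)|\le(C\tau)^m$, with $C$ independent of $\tau$. Fix $\tau\le c_1/(2C)$. Then (10) and (11) give $|\partial_ys(0,0)|\ge c^mm!$.

*Step 4: queries.* For large $m$ we have $t\ge t_0$. Put $\psi(y)=(s/\mathcal RZ_M-p_v)(0,y)$. Using (9) and $|s(0,0)|\le C\sqrt m$, we obtain

$$|\psi'(0)|\ge c^mm!,\qquad \sup_{|y|\le R}|\psi''(y)|\le C^mm!.$$

For $h'=c_2^mh$, with $c_2<1$ small enough, Taylor's formula gives $|\psi(h')-\psi(-h')|\ge h'|\psi'(0)|$.

In the window whose mean is the origin, place half the queries at each of $(0,\pm h')$. Let all other queries equal their landmarks. This does not change $s$ or $\psi$. By (7), a fraction at least $1/(2m)$ of the rows has error at least $c^mm!\,h$. ∎

## C. Proof of Theorem 2

**Upper bound.** Fix $0<\gamma'<\gamma$, and let constants in this part depend on $\gamma'$. Take $v=Ne_j$ and $f=Z_Mp_v$. We first show that there is a polynomial $P_k$ of degree less than $k$ with

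$$\sup_\Omega|f-P_k|\le Ck^{d-1}e^{-\gamma'k}.\tag{12}$$

This is a Bernstein–Walsh estimate, which we prove for completeness. Lift $f$ to the unit sphere of $\mathbb R^{d+1}$ by $F(u)=f(Ru_1,\dots,Ru_d)$. For orthonormal $u,u'$, the real and imaginary parts of $u\cos\theta+u'\sin\theta$ have norms $\cosh(\operatorname{Im}\theta)$ and $|\sinh(\operatorname{Im}\theta)|$. Hence $F(u\cos\theta+u'\sin\theta)$ is holomorphic and uniformly bounded for $|\operatorname{Im}\theta|\le\gamma'$.

Its average over $u'\perp u$ is even and periodic in $\theta$. It is therefore within $Ce^{-\gamma'k}$ of a polynomial in $\cos\theta$ of degree less than $k$. The zonal kernel of degree $k$ annihilates that polynomial and is bounded by $Ck^{d-1}$. So the degree-$k$ spherical harmonic component of $F$ is at most $Ck^{d-1}e^{-\gamma'k}$. Partial sums of the expansion are even in $u_{d+1}$, so they descend to polynomials on $\Omega$. This proves (12).

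Fix $\epsilon\in(0,1)$ and take $k=\lfloor(1-\epsilon)\nu\rfloor$. By (5) and Stirling's formula, $\sqrt\lambda\,\|P_k\|\le\lambda^{\epsilon/2+o(1)}$. Lemma 2(b) thus applies with

$$\delta=e^{-((1-\epsilon)\gamma'-o(1))\nu}\ge\sqrt\lambda.$$

By (7)–(9) and Lemma 2, the root mean square of the entries of $(\hat S_t-S)Ne_j$ is at most $C\delta(1+h/\sqrt\lambda)$. Squaring and averaging over $j$ gives the same bound for $\|\hat S_t-S\|_F$. Let $\epsilon\to0$ and $\gamma'\to\gamma$.

**Lower bound, second term.** Take the largest $m$ with $\lambda\le\tau^m/(m!)^2$. Then $m=O(\nu)$ and $(m+1)!>\tau^{(m+1)/2}\lambda^{-1/2}$. Lemma 3 gives $E(h,t)\ge h\lambda^{-1/2}e^{-C\nu}$.

**Lower bound, first term.** We use the following configuration, which also serves for Theorem 3. Let $r\in[R/2,R]$ and let $m$ be even. Give the query landmarks abscissae

$$x_\ell=r\cos\frac{(2\ell-1)\pi}{2m},\qquad 1\le\ell\le m.$$

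Each key equals its landmark. Half the keys have abscissa $r$ and $v_j=1$. The others have abscissa $-r$ and $v_j=-1$. Whatever the ordinates are, $p_v(x,0)=\tanh(rx)$.

Now let $\omega(\xi)=\mathsf T_m(\xi/r)$, where $\mathsf T_m$ is the Chebyshev polynomial, and put

$$\mu(F)=\sum_{\ell=1}^m\frac{F(x_\ell,0)}{\omega'(x_\ell)},\qquad \phi(\xi)=\sum_{\ell=1}^m\frac{e^{x_\ell\xi}}{\omega'(x_\ell)}.$$

The weights have total absolute mass at most $r$, and $\mu$ is $2^{1-m}r^m$ times a divided difference of order $m-1$. By the mean value formula and (5),

$$|\mu(g)|\le\frac{C^m\|g\|}{\sqrt{m!}},\qquad |\phi(\xi)|\le\frac{C^m}{m!}\quad(\xi\in[-R,R]).\tag{13}$$

**Lemma 4.** *Let $\gamma_r=\operatorname{arsinh}(\pi/(2r^2))$. If $m\ge m_0$ and $\|u-Z_M\|\le\eta$, then $|\mu(up_v)|\ge ce^{-\gamma_rm}$.*

*Proof.* Put $\zeta=\mathrm i\pi/(2r)$. The key terms of $Z_M(\pm\zeta,0)$ cancel. The mean of $x_\ell^2/r^2$ is $1/2$, and $\cos b\ge1-b^2/2$. Hence

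$$\operatorname{Re}Z_M(\pm\zeta,0)\ge\tfrac12(1-\pi^2/16)>\tfrac16.$$

By the choice of $\eta$, $\operatorname{Re}u(\pm\zeta,0)\ge1/12$.

The ellipse through $2\zeta$ with foci $\pm r$ encloses the nodes and only the poles $\pm\zeta$ of $\tanh(r\xi)$. Both poles have residue $1/r$. On the ellipse, $u(\xi,0)\tanh(r\xi)$ is uniformly bounded and $|\omega|\ge\sinh(m\gamma_r')$, where $\gamma_r'=\operatorname{arsinh}(\pi/r^2)>\gamma_r$. Also $\omega(\pm\zeta)=(-1)^{m/2}\cosh(m\gamma_r)$. The residue theorem gives

$$|\mu(up_v)|\ge\frac{|u(\zeta,0)+u(-\zeta,0)|}{r\cosh(m\gamma_r)}-Ce^{-\gamma_r'm}\ge ce^{-\gamma_rm}.\qquad∎$$

Take $r=R$, set all ordinates to zero, and let every query equal its landmark. The pooling radius is zero. Put $s=\mathcal R(Z_Mp_v)$ and $u=\mathcal RZ_M$. Lemma 2(b), with $g=0$, gives $\|s\|\le C/\sqrt\lambda$. By (9), (13) and Lemma 4,

$$C\max_i|((\hat S_t-S)v)_i|\ge|\mu(s-up_v)|\ge ce^{-\gamma m}-\frac{C^m}{\sqrt{\lambda\,m!}}.$$

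For even $m=(1+\epsilon)\nu+O(1)$, the last term is $\lambda^{\epsilon/2+o(1)}$ and is negligible. The maximum is attained on a fraction at least $1/m$ of the rows. Letting $\epsilon\to0$ gives $E(0,t)\ge e^{-(\gamma+o(1))\nu}$.

The maximum of the two lower bounds is at least half their sum. This completes the proof. ∎

## D. Proof of Theorem 3

Use the configuration of Lemma 4 with a fixed $r<R$, and put $h_1=h/2$. By (13), we can choose an even integer

$$m=(2+o(1))\frac{\log(1/h)}{\log\log(1/h)}$$

such that $|e^{-x_1\xi}\phi(\xi)|\le h_1^2/2$ on $[-R,R]$. Give each landmark with abscissa $\xi$ the ordinate

$$Y(\xi)=h_1^{-1}\log\big(1+e^{-x_1\xi}\phi(\xi)\big),\qquad |Y(\xi)|\le h_1.$$

Query window $\ell$ contains equal numbers of four points: $(x_\ell,0)$, $(x_\ell,h_1)$, and their reflections through $(x_\ell,Y(x_\ell))$. Its mean is the prescribed landmark. The pooling radius is at most $h$, and all tokens lie in $\Omega$ when $h$ is small.

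Consider the functional

$$\Lambda(F)=\mu(F)-F(x_1,h_1)+F(x_1,0).$$

It is supported on queries and has total mass at most $R+2$. For every landmark $z=(\xi,Y(\xi))$,

$$\Lambda(\kappa(\cdot,z))=\phi(\xi)-e^{x_1\xi}\big(e^{h_1Y(\xi)}-1\big)=0.$$

So $\Lambda$ annihilates the range of $T$.

Every approximation in the theorem has $(\hat Sv)_i=s(q_i)/u(q_i)$, with $s$ in the range of $T$ and $\|u-Z_M\|\le\eta$. For $\hat S_t$, this follows from (7) and (9). For $\tilde AX$, take $s=T(Xv)$ and $u=Z_M$. Since $up_v$ has Lipschitz constant at most $C$, Lemma 4 gives

$$C\max_i|((\hat S-S)v)_i|\ge|\Lambda(s-up_v)|=|\Lambda(up_v)|\ge ce^{-\gamma_rm}-Ch.$$

Here $e^{-\gamma_rm}=h^{o(1)}$, so $Ch$ is negligible. Each query occurs in a fraction at least $1/(4m)$ of the rows. The error is therefore at least $e^{-(\gamma_r+o(1))m}$. Letting $r\uparrow R$ sufficiently slowly as $h\to0$ proves the theorem. ∎

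## E. Proof of Theorem 4

All constants here depend only on $R$. We may assume $h\le2R$. Let $Z=T\mathbf 1_{\rm key}$. Expand $k\mapsto\kappa(\cdot,k)$ about each key landmark. The linear terms cancel within each window, so

$$\|2Z-Z_K\|\le Ch^2.\tag{14}$$

Fix $v$ with $N^{-1}\sum v_j^2\le1$. Let $a$ contain the window means of $v$ at the key landmarks and zeros at the query landmarks. Then $|a|_n\le1$ and

$$\frac1{2N}\sum_jv_j\kappa(\cdot,k_j)=Ta+g,\qquad \|g\|\le Ch.$$

Consequently $Zp_v=Ta+f_1$, where

$$f_1=g+(2Z/Z_K-1)(Ta+g).$$

By (14), $|f_1-g|_n\le Ch^2$ and $\operatorname{Lip}_\Omega(f_1)\le Ch$. Lemma 2(b), with $\delta=C(h^2+h\sqrt\lambda)$, and (8) give

$$|\mathcal Rf_1-f_1|_Q\le C\big(h^2+h\sqrt\lambda+h^3/\sqrt\lambda\big).$$

Lemma 2(a) and (8) give

$$|\mathcal RTa-Ta|_Q+|\mathcal RZ-Z|_Q\le C(\lambda+h\sqrt\lambda).$$

Insert these bounds into (7), use (9) and $2h\sqrt\lambda\le h^2+\lambda$, and take the supremum over $v$. ∎

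## F. The Two Baselines in Table 1

**Classical lifted Nyström.** Let $\mathcal P$ be the orthogonal projection onto the range of $T$. The error in entry $(i,j)$ of $G$ is

$$\big\langle(I-\mathcal P)\kappa(\cdot,q_i),\,(I-\mathcal P)\kappa(\cdot,k_j)\big\rangle,$$

and each factor has norm $O(h)$. Since $G_{ij}\ge e^{-R^2}$, row normalization gives error $O(h^2)$ for small $h$.

**Nyströmformer.** Its approximation is $A'W_tC'$, where

$$A'=\operatorname{softmax}(QK_m^\top),\quad B'=\operatorname{softmax}(Q_mK_m^\top),\quad C'=\operatorname{softmax}(Q_mK^\top),$$

and (4) is applied to $B'$. Lemma 1 holds for $B'$ with the same proof.

Let $\Pi\in\{0,1\}^{N\times m}$ indicate the windows, and put $J=(m/N)\Pi^\top$. Replacing the queries or the keys by their window means changes each softmax entry by a factor between $e^{-2Rh}$ and $e^{2Rh}$. Hence

$$A'=\Pi B'+F_1,\qquad C'=B'J+F_2,\qquad S=\Pi C'+F_3,$$

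where the spectral norms of $F_1,F_2,F_3$ are at most $Ch\sqrt{N/m}$, $Ch\sqrt{m/N}$ and $Ch$, respectively. Now

$$A'W_tC'-S=\big(F_1W_t-\Pi(I-B'W_t)\big)(B'J+F_2)-F_3.$$

Since $\|\Pi\|_2=\|J\|_2^{-1}=\sqrt{N/m}$, Lemma 1 bounds this by $C(\lambda+h+h^2/\lambda)$. At $t=\lceil t_*/2\rceil$, $\lambda$ is of order $h$, so the error is $O(h)$. ∎
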